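\documentclass[12pt]{article}

\usepackage[english]{babel}
\usepackage{amsfonts,amssymb,amsmath,amsthm,cite}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{condition}{Condition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}

\newcommand{\bbE}{{\mathbb E}}
\newcommand{\bbV}{{\mathbb V}}
\newcommand{\bP}{{\mathbf P}}
\newcommand{\bD}{{\mathbf D}}
\newcommand{\bU}{{\mathbf U}}
\newcommand{\bS}{{\mathbf S}}
\newcommand{\btau}{{\boldsymbol\tau}}
\newcommand{\bmu}{{\boldsymbol\mu}}
\newcommand{\tV}{\tilde V}
\newcommand{\ep}{\varepsilon}

\title{The averaged gradient conjugate prior update with a constant learning rate: limit of the prior and a lower bound for the variance error}
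\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The gradient conjugate prior (GCP) method fits the parameters $m,\alpha,\beta,\nu$ of a normal-gamma prior by gradient descent. Its convergence theory concerns the gradient flow, along which $\nu\to0$ and $\beta$ has a finite limit. We determine how far this theory extends to the update itself. The setting is the one used for the flow: the gradient is averaged over a Gaussian ground truth, the mean is already learned, and $\alpha,\beta,\nu$ are updated directly with a common constant learning rate~$\lambda$. Call a trajectory consistent if its corrected variance estimate converges to the true variance. For every $\lambda>0$ and almost every initial point with a consistent trajectory, we prove that $\nu\to\frac12\bigl((1+2\sqrt\lambda)^{1/2}-1\bigr)$ and that $\alpha$ and $\beta$ both grow like $n^{1/4}$. On these trajectories, the root mean square error of the variance over $n$ steps has exact order $n^{-1/4}$, with an explicit constant that no correction factor with log-Lipschitz dependence on $\alpha$ can reduce. Consistent trajectories fill an explicit open set of infinite volume, except for a subset of small volume. For each fixed initial point and small $\lambda$, the trajectory enters this open set after a number of steps of order $\lambda^{-3}$. An example shows that ``almost every'' cannot be replaced by ``every''.
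\end{abstract}

\tableofcontents

\section{Introduction}

A regression network can report its uncertainty by returning the parameters of a prior for the mean and the precision of the target. Gurevich and Stuke~\cite{GS18} proposed this for the normal-gamma prior, with parameters $m,\alpha,\beta,\nu$, and called the training rule the {\em gradient conjugate prior (GCP) update}. The same prior underlies deep evidential regression~\cite{Amini}, where $1/\nu$ is interpreted as the ratio of epistemic to aleatoric variance. However, the predictive distribution depends on $\beta$ and $\nu$ only through $\sigma=\beta(\nu+1)/\nu$, so the likelihood does not identify $\nu$. Meinert, Gawlikowski, and Lavin~\cite{Meinert} stressed this point and found experimentally that the learned $\nu$ reflects the speed of training. Which prior is learned is therefore a question about the optimizer.

In~\cite{GS18}, this question is posed for the discrete update and answered for the gradient flow that approximates it. On Gaussian data with variance $V$, the flow has $\alpha\to\infty$, $\nu\to0$, and $\beta\to\beta_*$, where $\beta_*$ is determined by the initial point. Moreover, the estimate $\tV$ given by the {\em correction formula} of~\cite{GS18} converges to $V$ with relative error $o(1/\alpha)$. The sequel~\cite{GS19} treats contaminated data, again in continuous time.

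We show that {\em these conclusions do not extend to the update for any constant learning rate $\lambda>0$}, apart from a null set of initial points. Outside this null set, $\tV_n\to V$ implies
\begin{equation}\label{eqNuLambda}
\nu_n\to\nu_\lambda:=\frac{(1+2\sqrt\lambda)^{1/2}-1}{2},\qquad \beta_n\to\infty
\end{equation}
(Theorem~\ref{thMain}). The limit $\nu_\lambda$ depends neither on the data nor on the initial point. We also find the exact mean square asymptotics of the variance error. The error is of order $1/\alpha_n$, and {\em no other correction formula with log-Lipschitz dependence on $\alpha$ improves even the constant}. For every $\lambda$, we prove that $\tV_n\to V$ does hold on a set of initial points of infinite volume (Theorem~\ref{thTrap}), and that the exceptional null set is nonempty (Theorem~\ref{thExceptional}). For small $\lambda$, we compute the number of steps after which $\nu_n$ comes close to $\nu_\lambda$ (Theorem~\ref{thEntrance}).

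The mechanism is the {\em edge of stability} observed by Cohen et al.~\cite{Cohen21}: the largest eigenvalue of the Hessian rises to $2/\lambda$, and oscillations then keep it there. Damian, Nichani, and Lee~\cite{Damian} explained this by self-stabilization, and the central flow~\cite{Cohen25,Berthier} describes the resulting averaged motion. These ideas suggest the value $\nu_\lambda$, but do not prove convergence to it for a fixed $\lambda$. Convergence theorems in this regime are known for several losses that attain their minimum~\cite{Zhu,Ahn23,MacDonald,Gan}. Closest in method is~\cite{MacDonald}, which uses the period-doubling normal form~\cite{Kuznetsov} near a manifold of minimizers. In separable logistic regression~\cite{Wu}, the infimum is at infinity, but the curvature tends to zero there. The GCP loss has its infimum at the end of an unbounded valley whose curvature blows up along the flow. We combine the normal form with two almost conserved quantities (for the breaking of conservation laws by finite steps, see~\cite{Kunin}) and with a volume estimate. The latter takes the place of the stable manifold argument by which unstable fixed points are usually excluded~\cite{Lee,Ahn22}.

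All results concern the averaged update in Condition~\ref{condSetting}. They do not cover minibatch noise, shared weights, softplus outputs, or the regularizer of~\cite{Amini}. We also do not prove that a typical trajectory from a fixed bounded set is consistent for small $\lambda$. We obtain this only after one small random perturbation, see Remark~\ref{rOpen}.

Section~\ref{secMotivation} fixes the setting and recalls what is known about the flow. Section~\ref{secDynamics} contains the main theorem and its proof. Consistent trajectories are constructed in Sec.~\ref{secExistence}, and small learning rates are treated in Sec.~\ref{secSmall}. Section~\ref{secConclusion} lists open questions. Four auxiliary lemmas are proved in Appendices~\ref{appLoss}--\ref{appJacobian}.

\section{Motivation}\label{secMotivation}

\subsection{The averaged GCP update}

Under the normal-gamma prior, the precision $\btau$ is gamma distributed with shape $\alpha$ and rate~$\beta$. Given $\btau$, the mean $\bmu$ is normal with mean $m$ and variance $(\nu\btau)^{-1}$. The predictive distribution is Student's t-distribution with $2\alpha$ degrees of freedom, location $m$, and squared scale $\sigma/\alpha$, where $\sigma:=\beta(\nu+1)/\nu$.

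Let the ground truth be normal with variance $V>0$, and let $m$ equal its mean. Put $\theta=(\alpha,\beta,\nu)\in\bP:=(0,\infty)^3$. The Kullback--Leibler divergence between the ground truth and the predictive distribution is
\begin{equation}\label{eqLoss}
L(\theta)=\Bigl(\alpha+\frac12\Bigr)\bbE\ln\Bigl(1+\frac{VZ^2}{2\sigma}\Bigr)+\frac12\ln\frac{\sigma}{V}+\ln\frac{\Gamma(\alpha)}{\Gamma(\alpha+1/2)}-\frac12\ \ge0,
\end{equation}
where $Z$ is standard normal. By~\cite[Sec.~2.3]{GS18}, the GCP update~\cite[(3.2)]{GS18}, averaged over the ground truth, is a gradient descent step for $L$. It leaves $m$ unchanged~\cite[Theorem~3.1]{GS18}. We assume throughout the discrete counterpart of~\cite[Conditions~3.1 and~3.2]{GS18}.

\begin{condition}\label{condSetting}
For a constant $\lambda>0$, the parameters are updated by
$$
\theta_{n+1}=G(\theta_n),\qquad G(\theta):=\theta-\lambda\nabla L(\theta).
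$$
A trajectory terminates if it leaves $\bP$.
\end{condition}

For a function $F$ of $\theta$, we write $F_n=F(\theta_n)$, $F^+=F(G(\theta))$, and $\Delta F=F^+-F$.

\subsection{The flow and the correction formula}

Let $a(\alpha):=\alpha-A(\alpha)$, with $A$ from~\cite[Definition~3.1]{GS18}. The corrected variance estimate and the first integral of the flow are
$$
\tV:=\frac{\sigma}{a(\alpha)},\qquad C:=\beta^2+\nu^2+\frac{2\nu^3}{3}.
$$
We use the following results of~\cite{GS18}.
\begin{enumerate}
\item[(F1)] For each $\alpha>0$, the derivative $\partial_\sigma L$ vanishes exactly at $\sigma=a(\alpha)V$. The function $a$ is smooth and positive, and $a(\alpha)\sim4\alpha^2/\pi$ as $\alpha\to0$ (Lemmas~3.1 and~3.2 there).
\item[(F2)] $\partial_\alpha L<0$ at $\sigma=a(\alpha)V$ for all $\alpha>0$ (Lemma~3.4 there).
\item[(F3)] Every solution of $\dot\theta=-\nabla L(\theta)$ in $\bP$ exists for all $t\ge0$ and conserves $C$. As $t\to\infty$, one has $\alpha\to\infty$, $\nu\to0$, $\beta\to\beta_*:=C(\theta(0))^{1/2}$, and $\tV/V-1=o(1/\alpha)$ (Theorem~3.2 there).
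\end{enumerate}

\begin{definition}
A trajectory of the update is {\em consistent} if it stays in $\bP$ for all $n\ge0$ and $\tV_n\to V$.
\end{definition}

Set $h:=-\sigma\,\partial_\sigma L$ and $p:=\nu(\nu+1)$. Then
\begin{equation}\label{eqBetaNu}
\Delta\beta=\frac{\lambda h}{\beta},\qquad \Delta\nu=-\frac{\lambda h}{p}.
\end{equation}
The linear terms $2\beta\Delta\beta+2p\Delta\nu$ in $\Delta C$ cancel, and we obtain the exact identity
\begin{equation}\label{eqDeltaC}
\Delta C=(\Delta\beta)^2+\Bigl(1+\frac{4\nu+2\nu^+}{3}\Bigr)(\Delta\nu)^2 .
\end{equation}
Thus $C_n$ is nondecreasing while the trajectory is in $\bP$. We will see that, for large $\alpha$ and $\tV$ close to $V$, the curvature of $L$ in the variable $\nu$ is close to $1/(2p^2)$. It reaches the stability threshold $2/\lambda$ at $p=\sqrt\lambda/2$, that is, at $\nu=\nu_\lambda$. If $\nu$ stops there, then $\sigma$ can keep up with $\alpha$ only through the growth of $C$. By~\eqref{eqDeltaC}, this requires oscillations of a definite size, which is the source of our lower bound.

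\section{Dynamics of $\alpha,\beta,\nu$ for a constant learning rate}\label{secDynamics}

\subsection{Limit of the prior. Lower bound for the variance error}

With $\nu_\lambda$ from~\eqref{eqNuLambda}, set
$$
b:=\frac{V\nu_\lambda}{1+\nu_\lambda},\qquad B:=\frac{b^2}{1+2\nu_\lambda}\left(\frac{3}{2\lambda(1+b^2)}\right)^{1/2}.
$$

\begin{theorem}\label{thMain}
Let $V,\lambda>0$. There is a Lebesgue null set in $\bP$ such that every consistent trajectory starting outside it has the following properties as $n\to\infty$.
\begin{enumerate}
\item\label{thMain1} $\nu_n\to\nu_\lambda$ and $\beta_n/\alpha_n\to b$.
\item\label{thMain2} $\displaystyle\alpha_n\sim\left(\frac{3\lambda n}{2(1+b^2)}\right)^{1/4}$.
\item\label{thMain3} $\displaystyle\frac1n\sum_{j<n}\Bigl(\frac{\tV_j}{V}-1\Bigr)^2\sim\frac{B}{\sqrt n}$.
\item\label{thMain4} Let $n_0$ be such that $\alpha_j\ge2$ for $j\ge n_0$. For every $g:[2,\infty)\to(0,\infty)$ such that $\ln g$ is Lipschitz, the estimate $\sigma/g(\alpha)$ of the variance satisfies
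$$
\liminf_{n\to\infty}\frac1{\sqrt n}\sum_{j=n_0}^{n}\ln^2\frac{\sigma_j}{g(\alpha_j)V}\ge B .
$$
\end{enumerate}
\end{theorem}

Item~\ref{thMain4} includes the Student's t variance, for which $g(\alpha)=\alpha-1$. By item~\ref{thMain3}, the bound is attained for $g=a$. If $\tV_n/V-1$ were $o(1/\alpha_n)$, then by item~\ref{thMain2} the average in item~\ref{thMain3} would be $o(n^{-1/2})$. Together with item~\ref{thMain1}, this yields the following corollary.

\begin{corollary}\label{corPrior}
On the trajectories in Theorem~\ref{thMain}, $\limsup\alpha_n|\tV_n/V-1|>0$. The prior converges weakly to the distribution under which $\btau=1/b$ and $\bmu$ is normal with mean $m$ and variance $V/(1+\nu_\lambda)$.
\end{corollary}

Table~\ref{tableLimits} compares these limits with those in~\cite[Remark~3.4]{GS18}.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c|c|c|c}
 & $\nu$ & $\beta$ & $\bbE[\btau]$ & $\bbV[\btau]$ & $\bbV[\bmu]$\\
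\hline
Bayesian update & $\infty$ & $\infty$ & $1/V$ & $0$ & $0$\\
GCP flow & $0$ & $\beta_*$ & $\infty$ & $\infty$ & $V$\\
Averaged GCP update (Theorem~\ref{thMain}) & $\nu_\lambda$ & $\infty$ & $1/b$ & $0$ & $V/(1+\nu_\lambda)$
\end{tabular}
\caption{Limits of the parameters and moments of the prior. In all three cases, $\alpha\to\infty$.}\label{tableLimits}
\end{table}

\subsection{Dynamics near the stability threshold}\label{subsecThreshold}

We introduce
\begin{equation}\label{eqVariables}
x:=\ln\frac{V}{\tV},\qquad z:=\frac{\beta}{a(\alpha)V}=\frac{e^{-x}\nu}{1+\nu},\qquad k:=\frac{\lambda(1-z)^4}{2z^2},\qquad Q:=(\alpha-1)^2+\beta^2,
\end{equation}
where $k$ is used only for $z<1$. The variable $x$ is the oscillating error. The variables $z$ and $k$ depend only on $\alpha,\beta$. For $x=0$, we have $k=\lambda/(2p^2)$. The threshold is $k=2$, or equivalently $z=z_\lambda:=\nu_\lambda/(1+\nu_\lambda)$.

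\begin{lemma}\label{lLoss}
There are $u_0>0$ and a function $\Phi(u,x)$ of class $C^\infty$ on $[0,u_0]\times[-1,1]$ such that $L=\Phi(1/\alpha,x)$ for $\alpha\ge1/u_0$, $|x|\le1$, and
$$
\Phi(0,x)=\frac{e^x-1-x}{2},\qquad \Phi_x(u,0)=0,\qquad \Phi(u,0)=\frac{3u^2}{16}+O(u^3).
$$
In this range, $h=\Phi_x$, $a=\alpha-1+O(\alpha^{-1})$, $a'/a=\alpha^{-1}+\alpha^{-2}+O(\alpha^{-3})$, and
\begin{equation}\label{eqHessian}
\partial_i\partial_jL=\frac12\,\partial_ix\,\partial_jx\,(1+E_{ij}),\qquad \nabla x=\Bigl(\frac{a'}{a},-\frac1\beta,\frac1p\Bigr).
\end{equation}
Here $E_{33}=O((1+\nu)|x|+1/\alpha)$, and all other $E_{ij}$ are $O(|x|+1/\alpha)$.
\end{lemma}
\begin{proof} See Appendix~\ref{appLoss}.\end{proof}

To obtain estimates that are uniform in $\lambda$, we fix $\Lambda\ge1$ and let $0<\lambda\le\Lambda$. Define $\bar z\in(0,1)$ by $\Lambda(1-\bar z)^4=2\bar z^2$. Then $z<1$ and $k\ge1$ imply $z\le\bar z$. Set
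$$
\bD:=\{\theta\in\bP:\ \alpha\ge R,\ |x|\le\ep,\ z\le\bar z,\ \lambda\le\Lambda\beta^2\},\qquad
\Omega:=\{\theta\in\bD:\ k\ge2-\eta_0\}.
$$
Unless stated otherwise, the positive constants $c,K$ and the constants in $O(\cdot)$ and $\asymp$ depend only on $V$ and $\Lambda$. The numbers $\ep>0$ and $\eta_0\in(0,1/4]$ are fixed sufficiently small, depending only on $V,\Lambda$. The lemmas below hold for all sufficiently large $R$, with constants independent of $R$. By~\eqref{eqVariables}, we have in $\bD$
\begin{equation}\label{eqSizes}
\nu\asymp p\asymp z,\qquad \beta\asymp\alpha z,\qquad \frac{\lambda}{2p^2}=k(1+O(|x|))\asymp\frac{\lambda}{z^2},\qquad \frac{\lambda}{\beta^2}\asymp\frac{k}{\alpha^2}.
\end{equation}

\begin{lemma}\label{lStep}
Let $\theta\in\bD$.
\begin{enumerate}
\item\label{lStep1} We have $\alpha^+,\beta^+>0$, $z^+<1$, $h=\frac x2(1+O(|x|+1/\alpha))$, and
$$
\Delta\alpha=\frac{3\lambda}{8\alpha^3}+O\Bigl(\frac{\lambda}{\alpha^4}+\frac{\lambda|x|}{\alpha}\Bigr),\qquad
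\ln\frac{k^+}{k}=O\Bigl(\frac{\lambda|x|}{\beta^2}+\frac{\lambda}{\alpha^4}\Bigr).
$$
In particular, $\Delta k=O(\alpha^{-2})$ if $k\le3$, and $k^+>2$ if $k>3$.
\item\label{lStep2} If $k|x|\le3\ep$, then $\theta^+\in\bP$ and
$$
x^+=x-kx\Bigl(1+O\bigl((1+k)|x|+1/\alpha\bigr)\Bigr)+O(\lambda\alpha^{-4}).
$$
\item\label{lStep3} If $\theta^+\in\bD$ or $k|x|\le3\ep$, then
$$
\Delta C\asymp\lambda kx^2,\qquad \Delta Q=\frac{3\lambda}{4\alpha^2}\bigl(1+O(|x|+1/\alpha)\bigr)+O\Bigl(\frac{\lambda(1+k)x^2}{\alpha}\Bigr).
$$
\item\label{lStep4} If $|k-2|\le\eta_0$ and $\theta^+\in\bD$, then after two steps
\begin{equation}\label{eqTwoStep}
|x^{++}|\le\Bigl(1+3(k-2)_+-(2-k)_+-2x^2+\frac K\alpha\Bigr)|x|+\frac{K\lambda}{\alpha^4},
\end{equation}
where $t_+=\max(t,0)$.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{appStep}.\end{proof}

The next lemma says that $k$ cannot fall noticeably below the threshold and can rise above it only slowly.

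\begin{lemma}\label{lSlow}
Let $\theta_0,\dots,\theta_n\in\Omega$ be consecutive points of a trajectory.
\begin{enumerate}
\item\label{lSlow1} $\alpha_n^4\asymp\alpha_0^4+\lambda n$ and $\sum_{j<n}x_j^2\le K\alpha_n^2$.
\end{enumerate}
For each $\eta\in(0,\eta_0]$, there are $R_\eta,K_\eta$, depending only on $\eta,V,\Lambda$, such that the following hold if in addition $\alpha_j\ge R_\eta$ for all $j\le n$.
\begin{enumerate}
\setcounter{enumi}{1}
\item\label{lSlow2} If $k_j\le2-\eta/2$ for all $j\le n$, then $\sum_{j\le n}x_j^2\le K_\eta$.
\item\label{lSlow3} If $k_0\ge2-\eta/2$, then $k_n\ge2-\eta$.
\item\label{lSlow4} If $k_0\le2+\eta/2$ and $k_n\ge2+\eta$, then $k_j>2+\eta/2$ for at least $c\eta\alpha_n^4/\lambda$ indices $j<n$. The constant $c$ does not depend on $\eta$.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{appSlow}.\end{proof}

\begin{lemma}\label{lJacobian}
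In $\Omega$, we have $\det DG=(1-k)(1+O(|x|+1/\alpha))\ne0$. The map $G$ is injective on $\Omega\cap G^{-1}(\Omega)$.
\end{lemma}
\begin{proof} See Appendix~\ref{appJacobian}.\end{proof}

Put $J_n(\theta_0):=|\det DG^n(\theta_0)|$. If $\theta_0,\dots,\theta_n\in\Omega$, then Lemmas~\ref{lSlow} and~\ref{lJacobian} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eqJacobian}
\ln J_n\ge\sum_{j<n}\ln(k_j-1)-K\sqrt n\,\alpha_n-K\sum_{j<n}\frac1{\alpha_j}.
\end{equation}
If $E$ is a measurable set of such points $\theta_0$, then $G^n$ is injective on $E$, and the volume of $E$ is
\begin{equation}\label{eqVolume}
|E|=\int_{G^n(E)}\frac{d\theta_n}{J_n(\theta_0)} .
\end{equation}
A long stay above the threshold makes $J_n$ exponentially large, so it is possible only for a very small set of initial points. This is the idea of the following lemma.

\begin{lemma}\label{lAlmostAll}
For almost every point whose whole trajectory lies in $\Omega$, we have $\alpha_n\to\infty$, $k_n\to2$, and $x_n\to0$.
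\end{lemma}
\begin{proof}
{\bf 1.} By Lemma~\ref{lSlow}, item~\ref{lSlow1}, $\alpha_n$ has order $n^{1/4}$. Fix $\eta\in(0,\eta_0]$. If $k_j\le2-\eta/2$ for all large $j$, then $\sum x_j^2<\infty$ by item~\ref{lSlow2}. Hence $C_n$ is bounded by Lemma~\ref{lStep}, whereas $\beta_n^2\asymp\lambda\alpha_n^2$ by~\eqref{eqSizes}. This contradiction shows that $k_j>2-\eta/2$ for arbitrarily large $j$. Item~\ref{lSlow3} of Lemma~\ref{lSlow} now gives $\liminf k_n\ge2-\eta$. Thus $\liminf k_n\ge2$.

{\bf 2.} For an integer $M$, let $E_n$ be the set of points with $\alpha_0\le M$, $\theta_0,\dots,\theta_n\in\Omega$, and $J_n\ge n^2$. In $\Omega$, we have $\beta=O(\alpha)$ and $\nu=O(1)$. Hence $|G^n(E_n)|\le K(M^4+\lambda n)^{1/2}$, and~\eqref{eqVolume} yields $\sum|E_n|<\infty$. We apply the Borel--Cantelli lemma for each $M$. It follows that almost every trajectory lying in $\Omega$ has $J_n<n^2$ for all large $n$.

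{\bf 3.} Take such a trajectory, and suppose that $\limsup k_n>2+\eta$ for some $\eta\in(0,\eta_0]$. Either $k_j>2+\eta/2$ for all large $j$, or Lemma~\ref{lSlow}, item~\ref{lSlow4}, applies to pieces of the trajectory that end at arbitrarily large times $n$. Recall that $\alpha_n^4/\lambda\ge cn$. In both cases, there are infinitely many $n$ such that $k_j>2+\eta/2$ for at least $c\eta n$ indices $j<n$. For these $n$, step~1 and~\eqref{eqJacobian} give $\ln J_n\ge c\eta^2n-o(n)$, contrary to step~2. Therefore $k_n\to2$.

{\bf 4.} Now~\eqref{eqTwoStep} gives $|x_{n+2}|\le|x_n|-2|x_n|^3+o(1)$. Since $y-2y^3$ increases on $[0,\ep]$, the number $y=\limsup|x_n|$ satisfies $y\le y-2y^3$. Hence $y=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thMain}}

Consider a consistent trajectory, so that $x_n\to0$. Steps 1--3 show that it eventually stays in $\Omega$ for some integer $\Lambda$.

{\bf 1.} We claim that $\alpha_n\to\infty$. With $\Psi=\Gamma'/\Gamma$, formula~\eqref{eqLoss} gives
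$$
\partial_\alpha L=\bbE\ln\Bigl(1+\frac{e^xZ^2}{2a(\alpha)}\Bigr)+\Psi(\alpha)-\Psi\Bigl(\alpha+\frac12\Bigr).
$$
This differs by at most $|x|$ from its value $\ell(\alpha)$ at $x=0$. The function $\ell$ is continuous, and it is negative by~(F2). It tends to $-\infty$ as $\alpha\to0$, because $\Psi(\alpha)\sim-1/\alpha$ and the expectation is $O(\ln(1/\alpha))$ by~(F1). Hence, for each $M$, there is $c_M>0$ such that, for large $n$, we have $\Delta\alpha_n\ge c_M$ if $\alpha_n\le M$, and $\Delta\alpha_n\ge-1$ in any case. Thus $\liminf\alpha_n\ge M-1$, which proves the claim.

It follows that $\sigma_n\to\infty$. Along any subsequence with bounded $\beta_n$, we then have $\nu_n\to0$ and $\beta_n^2=C_n-o(1)$. Since $C_n\ge C_0$, this gives $\liminf\beta_n^2\ge C_0$. We fix an integer $\Lambda\ge\max(\lambda,2\lambda/C_0)$.

{\bf 2.} We claim that $\liminf z_n\le z_\lambda$. Otherwise, \eqref{eqVariables} gives $\beta_n\to\infty$ and $\liminf\nu_n>\nu_\lambda$. Then $\nabla x$ is bounded near the points $\theta_n$, and $\theta_{n+1}-\theta_n\to0$ by Lemma~\ref{lLoss}. So $x\to0$ uniformly on the segments $[\theta_n,\theta_{n+1}]$. By~\eqref{eqHessian}, the norm of the Hessian of $L$ on these segments is $1/(2p^2)+o(1)$. For large $n$, this is at most $(2-\varkappa)/\lambda$ with some $\varkappa>0$. Taylor's formula yields
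$$
L_{n+1}\le L_n-\frac{\varkappa}{2\lambda}|\theta_{n+1}-\theta_n|^2 .
$$
As $L\ge0$, the squared steps are summable. Let $M_n=\max_{j\le n}\nu_j$. By~\eqref{eqDeltaC},
$$
\tfrac23M_n^3\le C_n\le{\rm const}\cdot(1+M_n).
$$
Hence $M_n$ and $C_n$ are bounded, which contradicts $\beta_n\to\infty$.

{\bf 3.} By step~1, for large $j$ we have $\alpha_j\ge R_{\eta_0/2}$, and $\theta_j\in\Omega$ whenever $z_j<1$ and $k_j\ge2-\eta_0$. By step~2, there is an arbitrarily large $i$ with $\theta_i\in\Omega$ and $k_i\ge2-\eta_0/4$. Suppose that $\theta_i,\dots,\theta_j\in\Omega$. Then $k_j\ge2-\eta_0/2$ by Lemma~\ref{lSlow}, item~\ref{lSlow3}. Lemma~\ref{lStep}, item~\ref{lStep1}, gives $z_{j+1}<1$ and $k_{j+1}\ge2-\eta_0$. By induction, $\theta_j\in\Omega$ for all $j\ge i$.

{\bf 4.} The map $G$ is real analytic on the connected set $\bP$, and $\det DG\not\equiv0$ by Lemma~\ref{lJacobian}. So $G$ is a local diffeomorphism outside a null set, and preimages of null sets are null. We remove from $\bP$ the null sets of Lemma~\ref{lAlmostAll} for all integers $\Lambda\ge\lambda$, together with their preimages under all iterates of $G$. Every remaining consistent trajectory has $k_n\to2$, that is, $z_n\to z_\lambda$. By~\eqref{eqVariables}, this proves item~\ref{thMain1}.

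{\bf 5.} Item~\ref{thMain1} gives $Q_n\sim(1+b^2)\alpha_n^2$ and $C_n\sim b^2\alpha_n^2$. By Lemma~\ref{lStep}, item~\ref{lStep3},
$$
\Delta Q_j=\frac{3\lambda}{4\alpha_j^2}(1+o(1))+o(1)\,\Delta C_j .
$$
We sum over $j<n$. The last terms contribute $o(C_n)$, so
$$
S_n:=\sum_{j<n}\alpha_j^{-2}\sim\frac{4(1+b^2)}{3\lambda}\,\alpha_n^2 .
$$
Hence $S_{n+1}^2-S_n^2=2S_n\alpha_n^{-2}+\alpha_n^{-4}\to8(1+b^2)/(3\lambda)$. Thus $S_n^2\sim8(1+b^2)n/(3\lambda)$, and item~\ref{thMain2} follows.

{\bf 6.} We have $h_j=\frac12x_j(1+o(1))$, $p_j^2\to\lambda/4$, and $\beta_j\to\infty$. So~\eqref{eqBetaNu} and~\eqref{eqDeltaC} give $\Delta C_j=\lambda(1+2\nu_\lambda)x_j^2(1+o(1))$. Therefore
\begin{equation}\label{eqSumX}
\sum_{j<n}x_j^2\sim\frac{b^2\alpha_n^2}{\lambda(1+2\nu_\lambda)}\sim B\sqrt n .
\end{equation}
Since $\tV_j/V-1=-x_j(1+o(1))$, this proves item~\ref{thMain3}.

{\bf 7.} Put
$$
e_j:=\ln\frac{\sigma_j}{g(\alpha_j)V}=-x_j+\ln\frac{a(\alpha_j)}{g(\alpha_j)}.
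$$
By Lemma~\ref{lStep}, $x_{j+1}=-x_j(1+o(1))+O(\alpha_j^{-4})$ and $\Delta\alpha_j=o(1)x_j+O(\alpha_j^{-3})$. The function $\ln(a/g)$ is Lipschitz. Hence
$$
e_{j+1}-e_j=2x_j(1+o(1))+O(\alpha_j^{-3}),
$$
with constants depending on $g$. As $\sum\alpha_j^{-6}<\infty$, relation~\eqref{eqSumX} implies
$$
4\sum_{j=n_0}^ne_j^2\ge\sum_{j=n_0}^{n-1}(e_{j+1}-e_j)^2\sim4B\sqrt n .
$$
This proves item~\ref{thMain4}. \qed

\section{Existence of consistent trajectories}\label{secExistence}

\subsection{Typical trajectories}

Theorem~\ref{thMain} assumes consistency. We now verify this assumption for most points of the open set
$$
\bU_{\rho,\delta}:=\Bigl\{\theta\in\bP:\ \alpha>\rho,\ \Bigl|\ln\frac{\tV}{V}\Bigr|<\delta,\ \Bigl|\frac{\nu}{\nu_\lambda}-1\Bigr|<\delta\Bigr\},
$$
which has infinite volume.

\begin{theorem}\label{thTrap}
For any $V>0$ and $\Lambda\ge1$, there are $\delta\in(0,1/10)$ and $\rho_0,c>0$ with the following property. Let $0<\lambda\le\Lambda$ and $\rho\ge\rho_0$. Then all points of $\bU_{\rho,\delta}$, except for a set of volume at most $\exp(-c\rho^4/\lambda)$, have consistent trajectories satisfying items~\ref{thMain1}--\ref{thMain4} of Theorem~\ref{thMain}.
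\end{theorem}
\begin{proof}
{\bf 1.} Put $\ep_1=\ep/8$ and $\eta=\min(\eta_0,\ep_1^2/3)$. In step~3, we will choose a small $\eta'\le\eta/2$ and then a large $R\ge\max(R_\eta,R_{\eta'})$. In $\bU_{\rho,\delta}$, we have $z/z_\lambda=1+O(\delta)$, and hence $k=2+O(\delta)$. We take $\delta\le\ep_1$ so small that $|k-2|\le\eta'/2$ there. Finally, we take $\rho_0$ large compared with $R$. In particular, $\bU_{\rho,\delta}\subset\Omega$.

{\bf 2.} Let $\theta_0\in\bU_{\rho,\delta}$. Suppose that $\theta_j\in\Omega$ and $k_j\le2+\eta$ for all $j\le n$. We show that $\theta_{n+1}\in\Omega$.

Let $j<n$. If $\ep_1\le|x_j|\le2\ep_1$, then the factor in~\eqref{eqTwoStep} is at most $1-\ep_1^2+K/R$, and so $|x_{j+2}|\le|x_j|$ for large $R$. If $|x_j|\le\ep_1$, then~\eqref{eqTwoStep} gives $|x_{j+2}|\le2\ep_1$. Hence $|x_j|\le2\ep_1$ for all even $j\le n+1$. By Lemma~\ref{lStep}, item~\ref{lStep2}, we have $\theta_{n+1}\in\bP$ and $|x_j|\le5\ep_1<\ep$ for all odd $j\le n+1$.

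By Lemma~\ref{lSlow}, $\alpha_n\ge c\rho$ and $k_n\ge2-\eta'$. Lemma~\ref{lStep}, item~\ref{lStep1}, then gives $\alpha_{n+1}\ge R$, $z_{n+1}<1$, and $2-\eta_0\le k_{n+1}\le3$. Consequently, $\lambda/\beta_{n+1}^2=O(R^{-2})$, and $\theta_{n+1}\in\Omega$.

Thus either the whole trajectory lies in $\Omega$, or $\theta_0$ belongs to one of the sets
$$
E_n:=\{\theta_0\in\bU_{\rho,\delta}:\ \theta_0,\dots,\theta_n\in\Omega,\ k_n>2+\eta\}.
$$

{\bf 3.} Let $\theta_0\in E_n$. By Lemma~\ref{lSlow}, we have $n\le K\alpha_n^4/\lambda$, all $k_j$ with $j\le n$ are at least $2-\eta'$, and $k_j>2+\eta/2$ for at least $c\eta\alpha_n^4/\lambda$ indices $j<n$. Hence~\eqref{eqJacobian} yields
$$
\ln J_n\ge\Bigl(c\eta^2-K\eta'-\frac KR\Bigr)\frac{\alpha_n^4}{\lambda}.
$$
Here $c$ and $K$ do not depend on $\eta'$ or $R$. We choose $\eta'$ and $R$ so that the bracket is at least $c\eta^2/2$. Each of $\rho^4/\lambda$, $n$, and $\alpha_n$ is $O(\alpha_n^4/\lambda)$. So $\ln J_n\ge c_1(\rho^4/\lambda+n+\alpha_n)$ with $c_1=c_1(V,\Lambda)>0$. By~\eqref{eqVolume},
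$$
\sum_n|E_n|\le e^{-c_1\rho^4/\lambda}\sum_ne^{-c_1n}\int_\Omega e^{-c_1\alpha}\,d\theta\le Ke^{-c_1\rho^4/\lambda}\le e^{-c_1\rho^4/(2\lambda)}
$$
for large $\rho_0$. All other points of $\bU_{\rho,\delta}$ have trajectories in $\Omega$. Almost all of these are consistent by Lemma~\ref{lAlmostAll}, and Theorem~\ref{thMain} completes the proof.
\end{proof}

\subsection{Exceptional trajectories}

The null set in Theorem~\ref{thMain} cannot be omitted.

\begin{theorem}\label{thExceptional}
For all $V,\lambda>0$, there is a consistent trajectory such that $\nu_n\to0$, $\beta_n$ has a finite limit, and $|\ln(\tV_n/V)|\le\alpha_n^{-4}$ for all $n$.
\end{theorem}
\begin{proof}
Take $\Lambda=\max(1,2\lambda)$. In this proof, constants may depend on $\lambda$. If $\alpha$ is large, $|x|\le\ep$, and $1\le C\le2$, then $\nu=O(1/\alpha)$, $\beta^2=C+O(\alpha^{-2})$, and $k\asymp\alpha^2$. In particular, such points lie in $\Omega$.

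Let $\bS=\{\theta\in\bP:|\alpha^4x|\le1\}$. Let $\gamma_0$ be the arc in $\bS$ on which $\beta=1$ and $\alpha$ equals a large number $\alpha_0$. Suppose that $\theta_0\in\gamma_0$, $\theta_0,\dots,\theta_n\in\bS\cap\Omega$, and $C_n\le2$. Then $k_j|x_j|=O(\alpha_j^{-2})$ for $j\le n$, and $\alpha_j^4\asymp\alpha_0^4+j$ by Lemma~\ref{lSlow}. Lemma~\ref{lStep} gives $\theta_{n+1}\in\bP$, $\alpha_{n+1}=\alpha_n+O(\alpha_n^{-3})$, and
\begin{equation}\label{eqExpansion}
x_{n+1}=-k_nx_n\bigl(1+O(1/\alpha_n)\bigr)+O(\alpha_n^{-4}),\qquad C_{n+1}\le C_0+K\sum_{j\le n}\alpha_j^{-6}=1+O(\alpha_0^{-2}).
\end{equation}
Hence $C_{n+1}\le2$ and $\theta_{n+1}\in\Omega$. By induction, all these estimates hold as long as $\theta_0,\dots,\theta_n\in\bS$.

Suppose that $\gamma_n\subset\gamma_0$ is a closed arc such that $G^j(\gamma_n)\subset\bS$ for $j\le n$, and $\alpha_n^4x_n$ equals $1$ at one endpoint and $-1$ at the other. Since $k_n$ is large, \eqref{eqExpansion} shows that $\alpha_{n+1}^4x_{n+1}$ is less than $-1$ at the first endpoint and greater than $1$ at the second. By continuity, $\gamma_n$ contains a closed arc $\gamma_{n+1}$ with the same properties for $n+1$.

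A point of $\bigcap_n\gamma_n$ has its whole trajectory in $\bS$. On this trajectory, $\alpha_n\to\infty$, $\nu_n=O(1/\alpha_n)$, and $\beta_n^2\to\lim C_n\le2$.
\end{proof}

\section{Role of a small learning rate}\label{secSmall}

We now fix the initial point and let $\lambda\to0$. The first integral of the flow survives until $\nu$ comes close to $\nu_\lambda$, and at that moment the trajectory lies in the set of Theorem~\ref{thTrap}.

\begin{theorem}\label{thEntrance}
Fix $V>0$ and $\theta_0\in\bP$, and put $\beta_*=C(\theta_0)^{1/2}$. Let $\delta$ be given by Theorem~\ref{thTrap} with $\Lambda=1$, and fix $s\in(0,\delta)$. For all small $\lambda$, the trajectory stays in $\bP$ up to a first step $N$ at which $\nu_N\le(1+s)\nu_\lambda$, and the following hold.
\begin{enumerate}
\item\label{thEntrance1} As $\lambda\to0$, we have $C_N\to\beta_*^2$, $\tV_N\to V$, $\nu_N/\nu_\lambda\to1+s$, and
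$$
\alpha_N\sim\frac{2\beta_*}{(1+s)V\sqrt\lambda},\qquad N\sim\frac{32\beta_*^4}{3(1+s)^4V^4\lambda^3}.
$$
\item\label{thEntrance2} Fix $d\ge1$. Replace $\theta_N$ by a random point, uniform in the ball of radius $\lambda^d$ around $\theta_N$, and continue the exact update. For small $\lambda$, the resulting trajectory is consistent and satisfies items~\ref{thMain1}--\ref{thMain4} of Theorem~\ref{thMain} with probability at least $1-\exp(-c\lambda^{-3})$, where $c=c(V,\beta_*)>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
In this proof, constants may also depend on $\beta_*$ and $s$.

{\bf 1.} Put $k_*=2/(1+s)^2\in(3/2,2)$ and $\bar k=(k_*+2)/2$. Choose a small $\ep'\le\ep$ and then a large $R'\ge2R$. Call a point of $\bP$ {\em regular} if $\alpha\ge R'/2$, $|x|\le\ep'$, and $\beta_*^2\le C\le2\beta_*^2$. At regular points, $\nu=O(1/\alpha)$ and $\beta^2=C+O(\alpha^{-2})$. For small $\lambda$, they therefore lie in $\bD$ and satisfy $k\asymp\lambda\alpha^2$. If also $k\le\bar k$, then Lemma~\ref{lStep} gives $\theta^+\in\bP$ and
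\begin{equation}\label{eqRegular}
\begin{gathered}
|x^+|\le(1-ck)|x|+Kk\alpha^{-6},\qquad \ln(k^+/k)=O(\lambda),\\
\Delta(\alpha^4)=\tfrac32\lambda\bigl(1+O(1/R')\bigr)+O(k|x|),\qquad \Delta C=O(\lambda k|x|).
\end{gathered}
\end{equation}
In particular, $|x^+|\le\ep'$.

{\bf 2.} We use~(F3) and the convergence of Euler's method on bounded time intervals. They give $t_0$ such that, for small $\lambda$, the trajectory stays in a fixed compact subset of $\bP$ up to the step $i=\lfloor t_0/\lambda\rfloor$, and $\alpha_i\ge R'$, $|x_i|\le\ep'$, $C_i=\beta_*^2+o(1)$.

Suppose that $\theta_j$ is regular and $k_j\le\bar k$ for $i\le j<n$. Summing the first inequality in~\eqref{eqRegular}, we obtain
\begin{equation}\label{eqSumKX}
\sum_{i\le j<n}k_j|x_j|\le K+K\sum_{i\le j<n}\lambda\alpha_j^{-4}.
\end{equation}
Consequently, for $i\le j\le n$,
\begin{equation}\label{eqAlphaGrowth}
\alpha_j^4=\alpha_i^4+\tfrac32\lambda(j-i)\bigl(1+O(1/R')\bigr)+O(1).
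\end{equation}
So $\alpha_n\ge R'/2$. Since $\alpha_{n-1}^2=O(1/\lambda)$, we also have $n-i=O(\lambda^{-3})$. By~\eqref{eqAlphaGrowth}, the right-hand side of~\eqref{eqSumKX} is then $O(\ln(1/\lambda))$, and $C_n-C_i=O(\lambda\ln(1/\lambda))$. Hence $\theta_n$ is regular. By induction, there is a first step $N'>i$ with $k_{N'}>\bar k$, and $C_n=\beta_*^2+o(1)$ uniformly in $n\le N'$.

{\bf 3.} Note that $k_i\to0$ as $\lambda\to0$. If $i\le n\le N'$ and $k_n\ge1$, then~\eqref{eqRegular} shows that $k\ge1/2$ during the preceding $c/\lambda$ steps. So the first inequality in~\eqref{eqRegular} gives $x_n=o(1)$, uniformly in such $n$.

The inequality $\nu\le(1+s)\nu_\lambda$ means that $\lambda/(2p^2)$ is at least a certain number $k_*+o(1)$, and $\lambda/(2p^2)=k(1+O(|x|))$ by~\eqref{eqSizes}. This inequality fails for $n\le i$ and while $k_n<1$. Since $\Delta k=O(\lambda)$, we conclude that $i<N<N'$, $k_N\to k_*$, $x_N\to0$, and $\nu_N/\nu_\lambda\to1+s$. Now $\beta_N\to\beta_*$, and~\eqref{eqVariables} gives $\lambda\alpha_N^2\to2k_*\beta_*^2/V^2$. The number $N$ does not depend on $R'$, which can be taken arbitrarily large. So~\eqref{eqAlphaGrowth} yields $\alpha_N^4\sim\frac32\lambda N$. This proves item~\ref{thEntrance1}.

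{\bf 4.} We have $\nu_N\asymp\sqrt\lambda$. Thus, for small $\lambda$, the ball in item~\ref{thEntrance2} lies in $\bU_{\rho,\delta}$ with $\rho=\beta_*/(V\sqrt\lambda)$. Its volume is $\frac43\pi\lambda^{3d}$, and item~\ref{thEntrance2} follows from Theorem~\ref{thTrap}.
\end{proof}

\begin{remark}\label{rOpen}
We have not proved item~\ref{thEntrance2} without the perturbation. The first $N$ steps contract volume exponentially, so the bound in Theorem~\ref{thTrap} does not exclude that $\theta_N$ lies in the exceptional set. One expects the oscillations to start with a delay and then to be large, as in a slow passage through a period-doubling bifurcation~\cite{Baesens}. The role of rounding errors in shortening such delays is discussed in~\cite{Regis}. Theorems~\ref{thMain}, \ref{thTrap}, and~\ref{thExceptional} involve no perturbation.
\end{remark}

\section{Conclusion}\label{secConclusion}

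For a small constant learning rate, the averaged GCP update conserves the first integral of the flow, up to $o(1)$, for a number of steps of order $\lambda^{-3}$. Its limit, however, is different for every $\lambda>0$. On almost every consistent trajectory, the prior forgets the initial point, and the learning rate alone decides how the variance is split between $\bmu$ and the noise. Keeping this split requires oscillations, which put a sharp lower bound on the variance error for all log-Lipschitz correction formulas.

Three questions remain open.
\begin{enumerate}
\item Can the perturbation in Theorem~\ref{thEntrance} be removed for most initial points?
\item Does $n^{1/4}|\tV_n/V-1|$ converge on almost every consistent trajectory? Theorem~\ref{thMain} gives only its mean square behavior.
\item What happens for networks? A softplus output makes $\ln\nu$ a Lipschitz function of its argument. Any similar threshold would then have to come from the weights, and the value $\nu_\lambda$ should not be expected to persist.
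\end{enumerate}

\appendix

\section{Expansion of the loss: proof of Lemma~\ref{lLoss}}\label{appLoss}

{\bf 1.} In the variables $u=1/\alpha$ and $r=\alpha V/\sigma$, the loss~\eqref{eqLoss} equals
$$
H(u,r)=\Bigl(1+\frac u2\Bigr)\bbE\int_0^1\frac{rZ^2}{2+turZ^2}\,dt-\frac{1+\ln r}{2}+\ln\frac{\sqrt\alpha\,\Gamma(\alpha)}{\Gamma(\alpha+1/2)}.
$$
The expectation is of class $C^\infty$ for $u\ge0$, $r>0$, because all moments of $Z$ are finite. By Stirling's series, which may be differentiated termwise, the last term is of class $C^\infty$ for $u\ge0$ and equals $u/8+O(u^3)$. Using $\bbE Z^4=3$ and $\bbE Z^6=15$, we find
$$
H(u,r)=\frac{r-1-\ln r}{2}+u\,\frac{1+2r-3r^2}{8}+u^2\,\frac{10r^3-3r^2}{16}+O(u^3).
$$
By the implicit function theorem, the equation $H_r=0$ has a smooth root $r_*(u)=1+u+O(u^2)$ for small $u\ge0$. By~(F1), $a(\alpha)=\alpha/r_*(1/\alpha)$. This gives the expansions of $a$ and $a'/a$, as well as $(a'/a)'=O(\alpha^{-2})$.

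Set $\Phi(u,x)=H(u,r_*(u)e^x)$. Then $L=\Phi(1/\alpha,x)$, $h=\Phi_x$, $\Phi_x(u,0)=0$, the function $\Phi(0,x)$ is as stated, and
$$
\Phi(u,0)=\Bigl(\frac14-\frac12+\frac7{16}\Bigr)u^2+O(u^3)=\frac{3u^2}{16}+O(u^3).
$$

{\bf 2.} Since $x=\ln(aV)-\ln\beta+\ln\frac{\nu}{1+\nu}$, the gradient of $x$ is as in~\eqref{eqHessian}. Its Hessian is diagonal, with entries $(a'/a)'$, $\beta^{-2}$, and $-(1+2\nu)p^{-2}$. By the chain rule,
$$
\partial_i\partial_jL=\Phi_{xx}\,\partial_ix\,\partial_jx+\Phi_x\,\partial_i\partial_jx+\Phi_{ux}(\partial_iu\,\partial_jx+\partial_ju\,\partial_ix)+\Phi_{uu}\,\partial_iu\,\partial_ju+\Phi_u\,\partial_i\partial_ju .
$$
Here $\Phi_{xx}=\frac12+O(|x|+u)$ and $\Phi_x=O(|x|)$. The only nonzero derivatives of $u$ in this formula are $\partial_\alpha u=-u^2$ and $\partial_\alpha^2u=2u^3$, while $\partial_\alpha x\asymp u$. This proves~\eqref{eqHessian}.

\section{Proof of Lemma~\ref{lStep}}\label{appStep}

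{\bf 1.} The identity $\Phi_x(u,0)=0$ implies $\Phi_{ux}(u,0)=0$. So Lemma~\ref{lLoss} gives
\begin{equation}\label{eqBasic}
2h=e^x-1+O(|x|/\alpha),\qquad \Phi_u=\frac{3}{8\alpha}+O(\alpha^{-2}+x^2),\qquad \Delta\alpha=\lambda\Bigl(\frac{\Phi_u}{\alpha^2}-\frac{ha'}{a}\Bigr).
\end{equation}
The estimates for $h$ and $\Delta\alpha$ follow. Next, $\Delta\beta/\beta=\lambda h/\beta^2=O(\ep)$, $\Delta\ln a=O(|\Delta\alpha|/\alpha)$, and $\beta=O(\alpha)$. Hence
\begin{equation}\label{eqDeltaZ}
\ln\frac{z^+}{z}=O\Bigl(\frac{\lambda|x|}{\beta^2}+\frac{\lambda}{\alpha^4}\Bigr).
\end{equation}
This is $O(\ep+R^{-4})$, so $z^+$ is bounded away from $1$. For $k\le3$, it is $O(\alpha^{-2})$ by~\eqref{eqSizes}. Since
\begin{equation}\label{eqKZ}
\frac{d\ln k}{d\ln z}=-\frac{2(1+z)}{1-z},
\end{equation}
item~\ref{lStep1} follows.

{\bf 2.} Put $w=z/(1-z)$. Then $w$ is bounded and $k=\lambda/(2w^2(1+w)^2)$. Keeping $w$ fixed, we introduce the coordinate $\xi$ by $\nu=w+w(1+w)\xi$. We have
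$$
x=X(\xi):=\ln\frac{1+(1+w)\xi}{1+w\xi},\qquad e^x-1=\frac{\xi}{1+w\xi},\qquad \frac{p}{w(1+w)}=(1+w\xi)(1+(1+w)\xi).
$$
In particular, $X(\xi)=\xi+O(\xi^2)$. Let $\xi'$ be the coordinate of $\nu^+$ for the same $w$. By~\eqref{eqBetaNu} and~\eqref{eqBasic},
$$
\xi'=F(\xi)+O(k|x|/\alpha),\qquad F(\xi):=\xi-\frac{k\xi}{(1+w\xi)^2(1+(1+w)\xi)}.
$$
If $k|x|\le3\ep$, then $\xi'=O(\ep)$. Hence $\nu^+\asymp\nu$ and $\theta^+\in\bP$. Moreover, $x^+=X(\xi')-\ln(z^+/z)$. With $f=X\circ F\circ X^{-1}$, relations~\eqref{eqDeltaZ} and~\eqref{eqSizes} give
\begin{equation}\label{eqOneStep}
x^+=f(x)+O\Bigl(\frac{k|x|}{\alpha}+\frac{\lambda}{\alpha^4}\Bigr).
\end{equation}
By the mean value theorem, $f(x)-x=X(F(\xi))-X(\xi)=-kx(1+O((1+k)|x|))$. This proves item~\ref{lStep2}.

{\bf 3.} Under either assumption of item~\ref{lStep3}, $\nu^+$ is positive and bounded. By~\eqref{eqBetaNu} and~\eqref{eqSizes}, $(\Delta\nu)^2\asymp\lambda kx^2$ and $(\Delta\beta)^2\asymp\lambda kx^2/\alpha^2$. So~\eqref{eqDeltaC} gives $\Delta C\asymp\lambda kx^2$. Further,
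$$
\Delta Q=\frac{2\lambda(\alpha-1)}{\alpha^2}\,\Phi_u+2\lambda h\Bigl(1-\frac{(\alpha-1)a'}{a}\Bigr)+(\Delta\alpha)^2+(\Delta\beta)^2 .
$$
The bracket is $O(\alpha^{-2})$ by Lemma~\ref{lLoss}, and $(\Delta\alpha)^2=O(\lambda\alpha^{-6}+\lambda x^2\alpha^{-2})$. Inserting $\Phi_u$ from~\eqref{eqBasic}, we obtain item~\ref{lStep3}.

{\bf 4.} We regard $f$ as a smooth function of the independent variables $x,k,w$ on a compact set. For $k=2$,
$$
F(\xi)=-\xi+2(1+3w)\xi^2-2(1+4w+6w^2)\xi^3+O(\xi^4).
$$
Therefore,
$$
F(F(\xi))=\xi-\gamma\xi^3+O(\xi^4),\qquad \gamma=4(1+2w)(1+6w)\ge4 .
$$
Since $X'(0)=1$, also $f(f(x))=x-\gamma x^3+O(x^4)$ for $k=2$. For general $k$, the smooth function $f(f(x))/x$ equals $(1-k)^2$ at $x=0$. Hence
$$
\frac{f(f(x))}{x}=1+2(k-2)-\gamma x^2+O\bigl((k-2)^2+|k-2||x|+|x|^3\bigr).
$$
For small $\ep$ and $\eta_0$, the right-hand side is positive, and the remainder is at most $|k-2|+2x^2$ in absolute value. In one step, $k$ and $w$ change by $O(\alpha^{-2})$, and $f(0)=0$ for all $k,w$. So two applications of~\eqref{eqOneStep} give $x^{++}=f(f(x))+O(|x|/\alpha+\lambda\alpha^{-4})$. This proves~\eqref{eqTwoStep}.

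\section{Proof of Lemma~\ref{lSlow}}\label{appSlow}

{\bf 1.} In $\Omega$, we have $k\ge1$. So~\eqref{eqSizes} gives $C=O(\lambda\alpha^2)$ and $Q\asymp\alpha^2$. By Lemma~\ref{lStep}, item~\ref{lStep3}, each step within $\Omega$ satisfies
\begin{equation}\label{eqQTwoSided}
\frac{\lambda}{2\alpha^2}-\frac{K_1}{\alpha}\Delta C\le\Delta Q\le\frac{\lambda}{\alpha^2}+\frac{K_1}{\alpha}\Delta C
\end{equation}
with $K_1=K_1(V,\Lambda)$. Put $W=Q+C$ and $Y=Q-K_1C/R$. For large $R$, we have $W\asymp Y\asymp\alpha^2$, $\Delta W\ge\lambda/(2\alpha^2)$, and $\Delta Y\le\lambda/\alpha^2$. Hence $\Delta(W^2)\ge c\lambda$ and $\Delta(Y^2)\le K\lambda$. This gives $\alpha_n^4\asymp\alpha_0^4+\lambda n$. Moreover, $\lambda\sum_{j<n}x_j^2\le KC_n\le K\lambda\alpha_n^2$. Item~\ref{lSlow1} is proved.

{\bf 2.} Under the assumptions of item~\ref{lSlow2}, inequality~\eqref{eqTwoStep} gives, for large $R_\eta$ and $j\le n-2$,
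$$
|x_{j+2}|\le(1-\eta/4)|x_j|+K\lambda\alpha_j^{-4}.
$$
By convexity, $x_{j+2}^2\le(1-\eta/4)x_j^2+4\eta^{-1}K^2\lambda^2\alpha_j^{-8}$. By item~\ref{lSlow1}, $\sum_j\lambda\alpha_j^{-8}\le K$. Summation over $j$ proves item~\ref{lSlow2}.

{\bf 3.} In $\Omega$, we have $C=\beta^2(1+O(\alpha^{-2}))$, and so
\begin{equation}\label{eqRatio}
\ln\frac QC=\omega+O(1/\alpha),\qquad \omega:=\ln\Bigl(1+\frac{1}{V^2z^2}\Bigr).
\end{equation}
Since $d\omega/d\ln z=-2/(1+V^2z^2)$, formula~\eqref{eqKZ} shows that $d\omega/d\ln k\asymp1$.

Suppose that $k_0\ge2-\eta/2$ and $k_n<2-\eta$. Let $i-1$ be the last index with $k_{i-1}\ge2-\eta/2$. By Lemma~\ref{lStep}, item~\ref{lStep1}, $k_i\ge2-3\eta/4$. Hence, by~\eqref{eqRatio}, $\ln(Q/C)$ decreases by at least $c\eta-K/R_\eta$ between the steps $i$ and $n$.

On the other hand, item~\ref{lSlow2} applies to $\theta_i,\dots,\theta_n$. It gives $C_n-C_i\le KK_\eta\lambda$, while $C_i\asymp\lambda\alpha_i^2$. Since $W_n\ge W_i$, the quantity $\ln(W/C)=\ln(1+Q/C)$ decreases by at most $KK_\eta/R_\eta^2$. As $Q/C\ge1/2$ by~\eqref{eqRatio}, the same bound, with a larger $K$, holds for $\ln(Q/C)$. For large $R_\eta$, this is a contradiction, which proves item~\ref{lSlow3}.

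{\bf 4.} By~\eqref{eqQTwoSided} and the bound $C^+=O(\alpha^2)$, each step within $\Omega$ satisfies
$$
\Delta\ln\frac QC\le\frac{\Delta Q}{Q}-\frac{\Delta C}{C^+}\le\frac{K\lambda}{\alpha^4}+\Bigl(\frac{K}{\alpha^3}-\frac{c}{\alpha^2}\Bigr)\Delta C\le\frac{K\lambda}{\alpha^4}.
$$
Under the assumptions of item~\ref{lSlow4}, let $i-1$ be the last index with $k_{i-1}\le2+\eta/2$. Then $k_i\le2+3\eta/4$ by Lemma~\ref{lStep}, and $i<n$. By~\eqref{eqRatio}, for large $R_\eta$, the quantity $\ln(Q/C)$ increases by at least $c\eta$ between the steps $i$ and $n$. Hence $\alpha_j^4\le K\lambda(n-i)/\eta$ for some $j$ with $i\le j<n$. Item~\ref{lSlow1}, applied to $\theta_j,\dots,\theta_n$, gives $\alpha_n^4\le K\lambda(n-i)/\eta$. Since $k>2+\eta/2$ at the $n-i$ steps $i,\dots,n-1$, item~\ref{lSlow4} follows.

\section{Proof of Lemma~\ref{lJacobian}}\label{appJacobian}

{\bf 1.} Let $\theta\in\Omega$ and $v=\sqrt{\lambda/2}\,\nabla x(\theta)$. By~\eqref{eqSizes}, $v_3^2=k(1+O(|x|))$. The numbers $v_1^2,v_2^2$ are $O(k/\alpha^2)$, and they are also bounded, because $\lambda\le\Lambda$ and $\lambda\le\Lambda\beta^2$.

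Let $M$ be any matrix with entries $v_iv_j(1+O(t))$, where $0\le t\le1$. Its trace is $|v|^2(1+O(t))$. The matrix $vv^T$ has rank one, so the principal minors of $M$ of orders two and three are $O(kt)$. Since $k\ge7/4$,
\begin{equation}\label{eqDet}
\det(I-M)=1-k+O\bigl(k(t+|x|+\alpha^{-2})\bigr)=(1-k)\bigl(1+O(t+|x|+\alpha^{-2})\bigr).
\end{equation}
By~\eqref{eqHessian}, we may take $M=\lambda\nabla^2L(\theta)$ and $t=|x|+1/\alpha$. This gives the formula for $\det DG$.

{\bf 2.} Let $\theta,\theta'\in\Omega$ and $G(\theta)=G(\theta')\in\Omega$. Put $t=\ep+1/R$. A step within $\Omega$ changes $\alpha$, $\beta$, and $z$ by factors $1+O(t)$, see Appendix~\ref{appStep}. The same is true for $\nu$, because $\nu$ is bounded and $\nu/(1+\nu)=ze^x$ with $|x|\le\ep$, both before and after the step.

Hence the coordinates of every point of the segment $[\theta,\theta']$ differ from those of $\theta$ by factors $1+O(t)$. On this segment, $x=O(t)$, and the components of $\nabla x$ vary by factors $1+O(t)$. By~\eqref{eqHessian}, the average $M$ of $\lambda\nabla^2L$ over the segment has entries $v_iv_j(1+O(t))$. By~\eqref{eqDet}, the matrix $I-M$ is invertible. Since $(I-M)(\theta'-\theta)=G(\theta')-G(\theta)=0$, we obtain $\theta'=\theta$.

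\end{document}
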